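# The Price of Short Memory: Tight Sample Complexity of DoCoM and Snapshot Methods under Hölder Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the $\mathcal O(\epsilon^{-3})$ sample complexity of DoCoM extends beyond mean square smoothness. We keep the objective smooth and let the gradient noise be $\nu$-Hölder in mean square, with $0<\nu<1$. A ReLU kink at a random position has $\nu=1/2$. We show that DoCoM's momentum recursion, with exact averaging and the best adaptive tuning, needs $\Theta(\epsilon^{-\min\{4,1+2/\nu\}})$ samples if it draws $\mathcal O(1)$ samples per iteration. It therefore gains nothing over SGD when $\nu\le2/3$. With unrestricted batches it needs $\Theta(\epsilon^{-(4-\nu)})$ samples.

The obstruction is memory. For every $m$, we find the exact exponent of variance reduced methods that store $m$ past iterates. At $\nu=1/2$ the complexity is $\Theta(\epsilon^{-3-1/(2m+1)})$, so no constant number of stored iterates recovers $\epsilon^{-3}$. A compressed decentralized algorithm attains these exponents on every connected network, with linear speedup.

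## 1 Introduction

The DoCoM algorithm of Yau and Wai (2023) combines compressed gradient tracking with momentum-based variance reduction. Each agent stores its previous iterate and evaluates $\mathcal O(1)$ fresh samples at that point and at the current one. Under mean square smoothness, the algorithm finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-3})$ samples. This exponent is optimal (Arjevani et al., 2023), so the room for improvement lies in the assumption.

Yau and Wai report evidence that the assumption matters. On LeNet-5, DoCoM loses most of its advantage over the baselines and can be unstable for small momentum parameters (their Section 4 and Appendix C.3). They suspect that mean square smoothness is the cause.

Indeed, a single kink violates it. Let $f(\theta;\zeta)=\max\{\theta-\zeta,0\}$ with $\zeta$ uniform on $[0,1]$. The expected loss is 1-smooth. However, for two points of $[0,1]$ at distance $r$, the difference of the stochastic gradients has variance $r(1-r)$, which is not $\mathcal O(r^2)$. This leads to our question:

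> *Can DoCoM be retuned to keep its rate under such noise? If not, how many past iterates must a variance reduced method store?*

**Table 1.** The exponent $s$ of the sample complexity $\Theta(\epsilon^{-s})$ under $\nu$-Hölder noise. Every row has matching upper and lower bounds. The sequence $\alpha_m$ is defined in (4).

| Methods | General $\nu$ | $\nu=1/2$ |
|---|---|---|
| No stored iterate (SGD) | $4$ | $4$ |
| DoCoM's recursion, $\mathcal O(1)$ samples per iteration | $\min\{4,\,1+2/\nu\}$ | $4$ |
| DoCoM's recursion, any batch sizes | $4-\nu$ | $7/2$ |
| One stored iterate | $4-2\nu/(1+\nu)$ | $10/3$ |
| $m$ stored iterates | $4-2\nu+\alpha_m$ | $3+1/(2m+1)$ |

Our contributions are as follows.

- We prove a tight lower bound for methods that compare consecutive iterates. These include DoCoM with exact averaging, STORM, SARAH and PAGE. Step sizes, momentum parameters and restarts may depend on the whole history.
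- We prove a tight lower bound for methods with $m$ stored iterates, which we call snapshots. It holds even if the method remembers all past stochastic gradients and recombines them freely, subject to one consistency condition.
- We give a matching algorithm, Nested Snapshot Tracking (NeST), for heterogeneous data and contractive compression. With one snapshot, as many as DoCoM stores, it already beats every tuning of DoCoM's recursion.
- Our proof uses an objective on which every unit of progress certifies an accurate gradient estimate. A pigeonhole argument then shows that $m$ snapshots leave one of $m+1$ ranges of distances unused.

**Related Works.** DoCoM's estimator comes from Cutkosky and Orabona (2019) and Tran-Dinh et al. (2022), and is also used in MoTEF-VR (Islamov et al., 2024). It builds on the recursive estimators of Nguyen et al. (2017) and Fang et al. (2018); see also Li et al. (2021). Snapshots go back to Johnson and Zhang (2013) and were nested by Zhou et al. (2018).

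Arjevani et al. (2023) prove that $\epsilon^{-3}$ is optimal with mean square smoothness and $\epsilon^{-4}$ without it. Jiang et al. (2026) show that STORM attains the latter rate. Under mean square smoothness, one snapshot and $\mathcal O(1)$ samples per iteration are already optimal, so the distinctions in Table 1 do not appear. We know of no earlier lower bound in terms of the number of snapshots.

Several of our tools are borrowed. Allocating samples across scales is multilevel Monte Carlo (Giles, 2008), and tree-shaped gradient estimators appear in Arora et al. (2023). Our noise is a snowflake curve in the style of Assouad (1983). Our test function argument is a form of Dirichlet's principle; Barooah and Hespanha (2007) explain the link between difference measurements and effective resistance. The gossip routine is that of Koloskova et al. (2019).

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $|U|$ is the length of a set $U\subset\mathbb R$. The positive constants $c,C$ depend only on $\nu$ and may change between lines. Rates written in $\epsilon$ alone hold the other parameters fixed.

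## 2 Problem Setup & Background

We consider $n$ agents that start at a common point $\theta^0$ and solve
$$\min_{\theta\in\mathbb R^d} f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\mathbb E[f_i(\theta;\zeta)].\tag{1}$$
Samples are independent across agents and draws. Write $\xi_i(\theta;\zeta)=\nabla f_i(\theta;\zeta)-\nabla f_i(\theta)$, and fix $\nu\in(0,1)$.

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$.

**Assumption 2.2.** For all $i,\theta,\theta'$, we have $\mathbb E\,\xi_i(\theta;\zeta)=0$ and
$$\mathbb E\|\xi_i(\theta;\zeta)\|^2\le\sigma^2,\qquad \mathbb E\|\xi_i(\theta;\zeta)-\xi_i(\theta';\zeta)\|^2\le H^2\|\theta-\theta'\|^{2\nu}.$$

**Assumption 2.3.** The mixing matrix $\mathbf W$ is symmetric, doubly stochastic and supported on the communication graph, with $\|\mathbf W-\mathbf 1\mathbf 1^\top/n\|_{\rm op}\le1-\rho$ for some $\rho\in(0,1]$. The compressor satisfies $\mathbb E\|\mathcal Q(x)-x\|^2\le(1-\delta)\|x\|^2$ for some $\delta\in(0,1]$.

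Mean square smoothness is the case $\nu=1$ of Assumption 2.2. We take $H,\sigma>0$ and state our results through three dimensionless quantities:
$$M=\frac{L\Delta}{\epsilon^2},\qquad A=\frac{H^2(\epsilon/L)^{2\nu}}{\epsilon^2},\qquad R=\frac L\epsilon\Big(\frac\sigma H\Big)^{1/\nu}.\tag{2}$$
Here $M$ is the iteration count of gradient descent, and $A$ is the noise-to-signal ratio across one step of length $\epsilon/L$. The noise decorrelates over $R$ such steps, and $AR^{2\nu}=\sigma^2/\epsilon^2$.

**DoCoM and Snapshot Methods.** Suppose that all agents have the same distribution and that averaging is exact. This holds for $n=1$. It also holds for $\mathbf W=\mathbf 1\mathbf 1^\top/n$ with unit consensus step size and no compression. DoCoM then reduces to
$$\theta^{t+1}=\theta^t-\eta v^t,\qquad v^{t+1}=\widehat\nabla f(\theta^{t+1})+(1-\beta)\big(v^t-\widehat\nabla f(\theta^t)\big),\tag{3}$$
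where both stochastic gradients average the same $b$ samples, pooled over the agents. Our lower bounds cover the following much larger class.

**Definition 2.4.** An *$m$-snapshot method* starts with $\mathcal K_0=\emptyset$. Iteration $t\ge0$ has three parts.

1. It draws fresh samples and evaluates the gradient of each at any of the points $\theta^j$, $j\in\mathcal K_t\cup\{t\}$.
2. It forms a linear combination $v^t$ of all stochastic gradients evaluated so far. The coefficients of those taken at $\theta^t$ sum to $1$. For each $j<t$, the coefficients of those taken at $\theta^j$ sum to $0$.
3. It sets $\theta^{t+1}=\theta^t-\eta_tv^t$ with $0\le\eta_t\le1/L$, and chooses $\mathcal K_{t+1}\subseteq\mathcal K_t\cup\{t\}$ with at most $m$ elements.

All choices may be randomized and adaptive. A *one-step method with batch $b\in[1,\infty]$* has $\mathcal K_t=\{t-1\}$ for $t\ge1$, and evaluates at most $b$ samples per iteration at both points.

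The condition in part 2 says that $v^t=\nabla f(\theta^t)$ when there is no noise. Recursion (3), STORM, SARAH and PAGE are one-step methods. SVRG with last-iterate snapshots has $m=1$, and its nested version has one snapshot per level. The cap $1/L$ can be replaced by any constant multiple of it, by applying our lower bounds with a smaller $L$.

## 3 Proposed NeST Algorithm

Define a decreasing sequence of exponents by
$$\frac1{\alpha_m}=\frac1{2\nu}+\frac1{2\nu^2}\sum_{j=0}^{m-1}\Big(\frac{1-\nu}\nu\Big)^j.\tag{4}$$
It satisfies $\alpha_0=2\nu$ and $\nu/\alpha_m-(1-\nu)/\alpha_{m-1}=1$. Given $m$ and $R\ge1$, put
$$\Lambda=R^{\alpha_m},\qquad R_k=\Lambda^{1/\alpha_{m-k}},\qquad S_k=R_k^{2\nu}/\Lambda\qquad(0\le k\le m).$$
The recursion for $\alpha_m$ gives
$$S_k=R_k^\nu R_{k+1}^{1-\nu}\quad(k<m),\qquad R=R_0\ge S_0\ge R_1\ge S_1\ge\dots\ge R_m\ge S_m=1.\tag{5}$$
These scales drive both the algorithm and the lower bound.

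NeST refreshes its $k$th snapshot every $R_k$ iterations. Let $\Theta,V,G$ be the matrices whose rows are the local iterates, gradient estimates and trackers. Let $\bar G\ge n^{-1}\sum_i\|\nabla f_i(\theta^0)\|^2$, and put $\tau=\frac1{100}\min\{n^{-1/2},\epsilon\bar G^{-1/2}\}$. The routine $\mathrm{Mix}(X,\widehat X)$ repeats the compressed gossip step
$$\widehat X\leftarrow\widehat X+\mathcal Q(X-\widehat X),\qquad X\leftarrow X+\gamma(\mathbf W-\mathbf I)\widehat X,\qquad\gamma=\delta\rho/40,$$
a total of $K=\lceil80\delta^{-1}\rho^{-2}\log(4/(\rho\tau))\rceil$ times, with $\mathcal Q$ acting on each row.

> **Algorithm 1 (NeST).** Round each $R_k$ and $S_k$ down to a power of two. Set $\eta=1/(2L)$ and $\omega_k=H(R_k\eta\epsilon)^\nu$. Let $T$ be the power of two in $[40M,80M)$. Initialize all rows of $\Theta^0,\widehat\Theta^0$ to $\theta^0$, and set $V^{-1}=G^{-1}=\widehat G^{-1}=0$. For $t=0,\dots,T-1$:
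>
> 1. **(Estimate)** If $S_0$ divides $t$, let $v_i^t$ average $\lceil200\sigma^2/(n\epsilon^2)\rceil$ fresh stochastic gradients at $\theta_i^t$. Otherwise, take the least $k$ such that $S_k$ divides $t$, put $p=R_k\lfloor(t-1)/R_k\rfloor$, and set
> $$v_i^t=v_i^p+\frac1{b_t}\sum_{s=1}^{b_t}\big[\nabla f_i(\theta_i^t;\zeta_s)-\nabla f_i(\theta_i^p;\zeta_s)\big],\qquad b_t=\Big\lceil\frac{400m\,\omega_k^2q_t}{n\epsilon^2}\Big\rceil.$$
> Here $q_t=S_{k-1}/R_k$ if $R_k$ divides $t$, and $q_t=1$ otherwise.
> 2. **(Track)** $(G^t,\widehat G^t)=\mathrm{Mix}(G^{t-1}+V^t-V^{t-1},\widehat G^{t-1})$.
> 3. **(Update)** $(\Theta^{t+1},\widehat\Theta^{t+1})=\mathrm{Mix}(\Theta^t-\eta G^t,\widehat\Theta^t)$.
>
> **Output:** $\theta_i^{\mathsf T}$, with $\mathsf T$ uniform on $\{0,\dots,T-1\}$.

Each agent stores $m$ past iterates and their gradient estimates. For $n=1$, NeST is an $m$-snapshot method.

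### 3.1 Main Results

An *instance* is a loss satisfying Assumptions 2.1 and 2.2, in a finite dimension that may depend on the parameters. A method *fails with budget $N$* if, with probability at least $0.99$, we have $\|\nabla f\|\ge2\epsilon$ on the convex hull of all iterates it computes from at most $N$ samples. This covers the last, best, random and averaged iterates.

> **Theorem 3.1.** Let $1\le R\le cM$ and $\bar\nu=\max\{\nu,1/2\}$. If
> $$N\le cM\min\Big\{AR^{2\nu},\ AR^\nu\max\{1,AR^\nu/b\}^{1/\bar\nu-1}\Big\},$$
> then there is an instance on which every one-step method with batch $b$ fails with budget $N$.

> **Theorem 3.2.** Let $m\ge0$ and $1\le R\le cM/(m+1)$. If
> $$N\le cM\big(1+(m+1)^{-8}AR^{\alpha_m}\big),$$
> then there is an instance on which every $m$-snapshot method fails with budget $N$.

> **Theorem 3.3.** Let Assumptions 2.1–2.3 hold, and let $1\le R\le M$.
>
> (a) NeST gives $\mathbb E\|\nabla f(\theta_i^{\mathsf T})\|^2\le\epsilon^2$ at every agent $i$. It uses $\mathcal O(MK)$ rounds of compressed communication, and each agent draws at most $CM\big(1+(m+1)^2AR^{\alpha_m}/n\big)$ samples.
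>
> (b) For $1\le b\le\sigma^2/\epsilon^2$, recursion (3) with suitable constant parameters and initial batch gives $\mathbb E\|\nabla f(\theta^{\mathsf T})\|^2\le\epsilon^2$ with at most $CMb\max\{1,AR^\nu/b\}^{1/\nu}$ samples in total.

Since $M\asymp\epsilon^{-2}$, $A\asymp\epsilon^{2\nu-2}$ and $R\asymp\epsilon^{-1}$, the conditions on $R$ hold for all small $\epsilon$. We prove Theorems 3.1 and 3.2 in Section 3.2, and Theorem 3.3 in Appendix B.

**Limits of DoCoM.** For fixed $b$, Theorem 3.1 gives $\Omega(\epsilon^{-\min\{4,1+2/\nu\}})$. Theorem 3.3(b) matches this for $\nu\ge2/3$. For smaller $\nu$ it is matched by $\beta=1$, which is SGD (Ghadimi and Lan, 2013). With unrestricted batches, both theorems give $MAR^\nu\asymp\epsilon^{-(4-\nu)}$, attained at $b\asymp AR^\nu$.

Thus DoCoM's $\epsilon^{-3}$ guarantee extends to no $\nu<1$, under any tuning. At $\nu=1/2$, even batches of size $\mathcal O(1/\epsilon)$ leave the complexity at $\Omega(\epsilon^{-4})$.

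**Impact of Memory.** For fixed $m$, Theorems 3.2 and 3.3(a) give $\Theta(\epsilon^{-(4-2\nu+\alpha_m)})$. Since $\alpha_1=2\nu^2/(1+\nu)<\nu$, the previous iterate is a suboptimal choice of snapshot. As $m\to\infty$, the exponent decreases strictly to $\max\{3,4-2\nu\}$. The change of regime at $\nu=1/2$ is familiar from multilevel Monte Carlo.

Both bounds are polynomial in $m$ apart from the factor $R^{\alpha_m}$. They therefore also determine how many snapshots are necessary and sufficient for $\epsilon^{-3}\operatorname{polylog}(1/\epsilon)$ samples:

- For $\nu=1/2$ we have $\alpha_m=1/(2m+1)$, so the number is $\Theta\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)$.
- For $1/2<\nu<1$ we have $\alpha_m-(2\nu-1)\asymp((1-\nu)/\nu)^m$, so the number is $(1+o(1))\log\log(1/\epsilon)/\log\frac{\nu}{1-\nu}$.

### 3.2 Proof of Theorems 3.1 and 3.2

We may assume $N\ge1$. For Theorem 3.1, take $m=1$.

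**Hard Instance.** Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(s)=\psi(s+1)-\psi(s)$. Then $\chi\ge0$ vanishes outside $(-1,1)$, and $\sum_{i\in\mathbb Z}\chi(s-i)=1$. Fix also a smooth 1-periodic function $P\ge0$ with $|P'|\le1$ and $P'=1$ on $[0,1/4]$.

For an integer $J$, a scalar $x$ and a vector $y$, define
$$F(x,y)=-\int_0^x\psi(J+1-s)\,ds+P(x)\,\psi(\|y\|^2-1)+\tfrac12\|y\|^2.$$
For $x\le J$,
$$\partial_xF=-1+P'(x)\,\psi(\|y\|^2-1),\qquad\nabla_yF=\lambda(x,y)\,y,\qquad\lambda=1+2P\psi'(\|y\|^2-1)\ge1.\tag{6}$$
So the method slides along $x$, but meets a barrier once per unit length unless $\|y\|^2<2$. Let $L_0\ge8$ be an absolute constant that bounds both $\lambda$ and the Lipschitz constant of $\nabla F$.

Put $r_0=1/((m+1)N)$ and define the curve
$$z(x)=a\,\big(r^\nu\chi(x/r-i)\big)_{r,i}\in\mathbb R^q.$$
Here $r$ runs over those of $R,R/2,R/4,\dots$ that are at least $r_0/4$. For each $r$, the index $i$ runs over the integers whose bump is nonzero somewhere on $[0,J]$.

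Let $y=(y_1,\dots,y_D)$ with blocks in $\mathbb R^q$, and put $\mu=D^{-1/4}$. A sample $\zeta=(\iota,\varsigma)$ is uniform on $\{1,\dots,D\}\times\{\pm1\}$, and
$$F(x,y;\zeta)=F(x,y)+\varsigma\mu\sum_{j=1}^qz_j(x)\sin(y_{\iota,j}/\mu).$$
At any point with $y_\iota=0$, the gradient noise is exactly $\varsigma z(x)$, placed in block $\iota$.

**Lemma 3.4.** *Let $\ell=2L_0\epsilon/L$, $J=\lfloor M/(4L_0)\rfloor-1$ and $a^2=cA$. For all large $D$, the loss $f(\theta;\zeta)=2\epsilon\ell F(\theta/\ell;\zeta)$ with $\theta^0=0$ is an instance. Moreover, $\|\nabla F(x,y)\|\ge1$ whenever $x\le J$.*

After rescaling, a method for $f$ is a method for $F$ with $\eta_t\le1/L_0$. Take $D\ge100N^2$, so that with probability at least $0.99$ the samples lie in distinct blocks. The rest of the proof is deterministic on this event.

By Lemma 3.4, the method fails unless some iterate has $x^t>J$. Suppose that one does, and stop the run at the first such iterate. We show that $N$ exceeds the stated budget. Write $e^t=v^t-\nabla F(\theta^t)$.

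**Lemma 3.5.** *We have $0\le x^{t+1}-x^t\le1/4$. For each integer $1\le j\le J-1$ there are weights $w_i\ge0$ such that*
$$\sum_{i:\,|x^i-j|\le1}w_i\ge c,\qquad\Big\|\sum_iw_ie^i\Big\|^2\le2.$$

Thus passing a barrier certifies an accurate average of gradient estimates. We next find what this costs.

A *gap* of a sample is the open interval between two neighbouring $x$-positions at which that sample is evaluated. There are at most $mN$ gaps, counted with multiplicity.

**Lemma 3.6.** *Let $U\subseteq[0,J]$ be a finite union of intervals, and let $1\le S\le|U|/20$. Then*
$$\frac{cA}{(m+1)^2}\cdot\frac{|U|}S\le\frac N{R^{2\nu}}+\sum_{\text{gaps }g\text{ meeting }U}\frac{\min\{2,|g|^2/S^2\}}{\min\{|g|,R\}^{2\nu}}.\tag{7}$$

A gap contributes most when its length is close to $S$. The next lemma shows that $m$ snapshots cannot supply gaps of every length.

**Lemma 3.7.** *Put $\kappa=1/(2(m+1)^2)$ and $R_{m+1}=0$. There are $k\in\{0,\dots,m\}$ and a finite union of intervals $U\subseteq[0,J]$ with $|U|\ge J/(2(m+1))$, such that every gap meeting $U$ has length at most $R_{k+1}$ or at least $\kappa R_k$.*

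The four lemmas are proved in Appendix A. The hypotheses of the theorems ensure that $J\ge cM$ and $J\ge40(m+1)R$.

**Proof of Theorem 3.2.** Every iteration needs a fresh sample, because the coefficients at $\theta^t$ sum to one. Lemma 3.5 therefore gives $N\ge4J$.

Now apply (7) to the set $U$ of Lemma 3.7, with $S=S_k$. By (5), a gap of length at most $R_{k+1}$ contributes at most $R_{k+1}^{2-2\nu}/S_k^2=R_k^{-2\nu}$. A gap of length at least $\kappa R_k$ contributes at most $2\kappa^{-2}R_k^{-2\nu}$. Hence
$$\frac{cAJ}{(m+1)^3S_k}\le\frac{C(m+1)^5N}{R_k^{2\nu}}.$$
Since $R_k^{2\nu}/S_k=R^{\alpha_m}$, we obtain $N\ge c(m+1)^{-8}JAR^{\alpha_m}$. ∎

**Proof of Theorem 3.1.** Each gap is now a single step, and each step is a gap of at most $b$ samples. Hence $|g|\le1$ and $\sum_g|g|\le bJ$. Put $\bar N=N/J$ and take $U=[0,J]$ in (7). For some $c_1>0$ and all $1\le S\le R$,
$$\frac{c_1A}S\le\frac{\bar N}{R^{2\nu}}+\frac1{JS^2}\sum_g|g|^{2-2\nu}.\tag{8}$$
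The choice $S=R^\nu$ gives $\bar N\ge c_1AR^\nu/2$, which settles the case $b=\infty$.

If $\bar N>c_1AR^{2\nu}/2$, we are done. Otherwise, choose $S=c_1AR^{2\nu}/(2\bar N)$, which lies in $[1,R^\nu]$. The first term on the right of (8) is then half of the left side. By Hölder's inequality,
$$\sum_g|g|^{2-2\nu}\le\sum_g|g|^{2-2\bar\nu}\le(bJ)^{2-2\bar\nu}N^{2\bar\nu-1}.$$
Thus $c_1AS/2\le b^{2-2\bar\nu}\bar N^{2\bar\nu-1}$. Substituting for $S$ gives $\bar N\ge cAR^\nu(AR^\nu/b)^{1/\bar\nu-1}$. Together with $\bar N\ge c_1AR^\nu/2$, this proves the theorem. ∎

## 4 Conclusions

We have determined the sample complexity of DoCoM's recursion, and of $m$-snapshot methods, under Hölder noise. The optimality of one stored iterate and $\mathcal O(1)$ samples per iteration depends on mean square smoothness. For every $\nu<1$, each additional snapshot strictly improves the exponent.

Our lower bounds concern the methods of Definition 2.4. They do not cover biased directions such as heavy-ball momentum, queries away from the trajectory, or multi-agent runs with inexact consensus. Our instance is also not a neural network, so it supports the suspicion about LeNet-5 without proving it. It remains open whether the same trade-off holds for all algorithms that store $\mathcal O(m)$ vectors.

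## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- P. Barooah, J. Hespanha. Estimation on graphs from relative measurements. *IEEE Control Syst. Mag.*, 2007.
- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
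- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- R. Islamov, Y. Gao, S. Stich. Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114, 2024.
- W. Jiang, Y. Wang, W. Yang, R. Yan, L. Zhang, Z. Li. Convergence analysis of STORM under different geometries. arXiv:2610.01599, 2026.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
- Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
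- Q. Tran-Dinh, N. Pham, D. Phan, L. Nguyen. A hybrid stochastic optimization framework for composite nonconvex optimization. *Math. Program.*, 2022.
- C.-Y. Yau, H.-T. Wai. DoCoM: Compressed decentralized optimization with near-optimal sample complexity. *TMLR*, 2023. arXiv:2202.00255.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A Missing Proofs from Section 3.2

### A.1 Proof of Lemma 3.4

Let $x\le J$. By (6), $\partial_xF=-1$ if $\|y\|\le1$, and $\|\nabla_yF\|\ge1$ otherwise. Next, $F(0)=0$ and $\inf F\ge-(J+1)$. Hence $f$ is $L$-smooth, and its initial gap is at most $2\epsilon\ell(J+1)\le\Delta$.

At each scale, at most two bumps are nonzero at any point. Summing geometric series gives
$$\|z(x)\|^2\le Ca^2R^{2\nu},\qquad\|z(x)-z(x')\|^2\le Ca^2\sum_rr^{2\nu}\min\Big\{1,\frac{|x-x'|^2}{r^2}\Big\}\le Ca^2|x-x'|^{2\nu}.$$

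The noise $\xi$ of $F$ has mean zero because of the sign $\varsigma$. Its $x$-component is $\varsigma\mu\sum_jz_j'(x)\sin(y_{\iota,j}/\mu)$. Its component in block $\iota$ is $\varsigma(z_j(x)\cos(y_{\iota,j}/\mu))_j$.

The functions $z,z',z''$ are bounded independently of $D$, and $\mathbb E\|y_\iota-y'_\iota\|^2=\|y-y'\|^2/D$. So for some $C_z$ independent of $D$,
$$\mathbb E\|\xi(\theta)\|^2\le\|z(x)\|^2+C_z\mu^2,$$
$$\mathbb E\|\xi(\theta)-\xi(\theta')\|^2\le2\|z(x)-z(x')\|^2+C_z\Big(\mu^2+\frac1{D\mu^2}\Big)\|\theta-\theta'\|^2.$$
Both $\mu^2$ and $1/(D\mu^2)$ equal $D^{-1/2}$. For large $D$, the variance is therefore at most $Ca^2R^{2\nu}$, and the second quantity is at most $Ca^2\|\theta-\theta'\|^{2\nu}$ when $\|\theta-\theta'\|\le R$. For larger distances, the latter bound follows from the variance bound.

The noise of $f$ is $2\epsilon\,\xi(\theta/\ell)$, and $\ell\ge\epsilon/L$. By (2), Assumption 2.2 holds once $a^2\le A/(4C)$. ∎

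### A.2 Proof of Lemma 3.5

By induction, $y^t$ is supported on the blocks of samples drawn before iteration $t$. A fresh sample is therefore evaluated only at points where its own block vanishes, and its noise there is exactly $\pm z(x)$ in that block.

By part 2 of Definition 2.4, $e^t$ is a linear combination of these noise vectors. In particular, it has no $x$-component. With $\lambda_t=\lambda(x^t,y^t)$, equation (6) gives
$$x^{t+1}=x^t+\eta_t\big(1-P'(x^t)\psi(\|y^t\|^2-1)\big),\qquad y^{t+1}=(1-\eta_t\lambda_t)y^t-\eta_te^t.$$
Thus $0\le x^{t+1}-x^t\le2\eta_t\le1/4$, and $0\le\eta_t\lambda_t\le1$.

Fix $j$, and let $t$ be the last time with $x^t\le j+1/4$. Then $x^t\ge j$, so $P'(x^t)=1$. Since $x^{t+1}>x^t$, we must have $\|y^t\|^2<2$. Unrolling the recursion gives
$$y^t=-\sum_{i<t}w_ie^i,\qquad w_i=\eta_i\prod_{i<h<t}(1-\eta_h\lambda_h)\ge0.$$
Set $w_i=0$ for $i\ge t$. This proves the norm bound.

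Let $t'$ be the first time with $x^{t'}\ge j-1$. Then $x^{t'}\le j-3/4$, so $\sum_{t'\le i<t}\eta_i\ge3/8$. For these $i$ we have $|x^i-j|\le1$, and telescoping gives
$$L_0\sum_{t'\le i<t}w_i\ge\sum_{t'\le i<t}\lambda_iw_i=1-\prod_{t'\le i<t}(1-\eta_i\lambda_i)\ge1-e^{-3/8}.\qquad∎$$

### A.3 Proof of Lemma 3.6

**Step 1: one sample.** Fix $j$ and the weights of Lemma 3.5. Suppose that sample $s$ is evaluated at the positions $x_0<\dots<x_l$, where $l\le m$. Let $c_h$ be the total coefficient of its evaluations at position $x_h$ in $\sum_iw_iv^i$.

The block of this sample in $\sum_iw_ie^i$ is $\pm Z_s$, where $Z_s=\sum_hc_hz(x_h)$. The blocks are distinct, so $\sum_s\|Z_s\|^2\le2$.

Put $C_h=c_h+\dots+c_l$. Consider a gap $g=(x_{h-1},x_h)$ with $|g|\ge r_0$. Let $r$ be the largest scale in the definition of $z$ with $r\le|g|/2$. Then $r\ge\min\{|g|,R\}/4$.

No bump of scale $r$ is nonzero on both sides of $g$. At most $2(m+1)$ bumps of this scale are nonzero at one of $x_h,\dots,x_l$. Their sum is $1$ at these points and $0$ at $x_0,\dots,x_{h-1}$. Hence the corresponding coordinates of $Z_s$ sum to $ar^\nu C_h$, and
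$$|C_h|\le\frac{4\sqrt{2(m+1)}\,\|Z_s\|}{a\min\{|g|,R\}^\nu}.$$
The same argument at scale $R$, applied to all the points, gives $|C_0|\le\sqrt{2(m+1)}\,\|Z_s\|/(aR^\nu)$.

Let $\varphi:[0,J]\to[0,1]$ be continuous, and constant on every gap shorter than $r_0$. Define
$$\mathcal E_s(\varphi)=\frac{\varphi(x_0)^2}{R^{2\nu}}+\sum_{h=1}^l\frac{(\varphi(x_h)-\varphi(x_{h-1}))^2}{\min\{x_h-x_{h-1},R\}^{2\nu}}.$$
Summation by parts gives
$$\sum_hc_h\varphi(x_h)=C_0\varphi(x_0)+\sum_{h\ge1}C_h\big(\varphi(x_h)-\varphi(x_{h-1})\big).$$
By Cauchy–Schwarz, its absolute value is at most $C(m+1)a^{-1}\|Z_s\|\,\mathcal E_s(\varphi)^{1/2}$.

**Step 2: all samples.** Suppose also that $\varphi=1$ on $[j-1,j+1]$. Lemma 3.5 and part 2 of Definition 2.4 give
$$c\le\sum_iw_i\varphi(x^i)=\sum_s\sum_hc_h\varphi(x_h)\le\frac{C(m+1)}a\Big(\sum_s\mathcal E_s(\varphi)\Big)^{1/2},$$
where $c_h$ and $x_h$ depend on $s$. Therefore
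$$\sum_s\mathcal E_s(\varphi)\ge cA/(m+1)^2.\tag{9}$$

**Step 3: many test functions.** Remove from $U$ all gaps shorter than $r_0$. Their total length is at most $mNr_0\le1$, so the remaining set $U'$ has $|U'|\ge|U|/2$. Put $u(x)=|U'\cap[0,x]|$, which is nondecreasing and 1-Lipschitz.

The interval $[0,|U'|]$ contains at least $|U|/(20S)$ nonoverlapping intervals of length $5S$. On each, take the trapezoid of height one with two ramps of length $S$, extend it by zero, and compose it with $u$.

Each resulting function $\varphi$ is constant on gaps that miss $U'$. It equals one on an interval of length at least $3$, which contains $[j-1,j+1]$ for some integer $1\le j\le J-1$. So (9) applies to it.

At most one of these functions is nonzero at any point. Thus $\sum_\varphi\varphi(x)^2\le1$, and for all $x,x'$,
$$\sum_\varphi(\varphi(x)-\varphi(x'))^2\le\min\{2,|x-x'|^2/S^2\}.$$
Summing (9) over the functions gives (7). ∎

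### A.4 Proof of Lemma 3.7

For each snapshot $\theta^p$, let $t$ be the last iteration of the stopped run with $p\in\mathcal K_t$. Call $[x^p,x^t]\subseteq[0,J]$ its *lifetime*. Since $x^t$ is nondecreasing, two facts follow.

- Every gap is contained in a lifetime with the same left endpoint.
- All but finitely many points lie in at most $m$ lifetimes. Indeed, if a lifetime contains a point of $(x^t,x^{t+1})$, then its snapshot belongs to $\mathcal K_{t+1}$.

In particular, the lifetimes have total length at most $mJ$.

Say that a lifetime has *class $k$* if its length lies in $(R_{k+1},R_k]$, for $0\le k\le m$. There are $m+1$ classes, so almost every point avoids all lifetimes of some class. Hence, for some $k$, the points of $[0,J]$ that lie in no lifetime of class $k$ have measure at least $J/(m+1)$.

From this set, remove the initial segment of length $\kappa R_k$ of each lifetime longer than $R_k$. There are at most $mJ/R_k$ such lifetimes, so we remove measure at most $\kappa mJ\le J/(2(m+1))$. Call the remaining set $U$.

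Let a gap meet $U$. Its lifetime cannot have class $k$. If the lifetime has length at most $R_{k+1}$, so does the gap. Otherwise the lifetime is longer than $R_k$. The gap then extends past the removed initial segment, so its length is at least $\kappa R_k$. ∎

## B Convergence Analysis: Proof of Theorem 3.3

For a sequence of vectors, put $\|x\|_T^2=T^{-1}\sum_{t<T}\mathbb E\|x^t\|^2$. For a sequence of $n$-row matrices, divide this quantity by $n$. A bar denotes the average over agents, and $X_o$ is $X$ with its row average subtracted.

Let $E^t$ have rows $v_i^t-\nabla f_i(\theta_i^t)$, and let $\bar e^t$ be their average. Put
$$u_t^2=\frac{\mathbb E\|\Theta^{t+1}-\Theta^t\|^2}{n\eta^2},\qquad u^2=\frac1T\sum_{t<T}u_t^2.$$
All these quantities are finite, by induction on $t$.

### B.1 The Nested Estimator

Each row of $E^t$ is a sum of martingale differences with deterministic coefficients, and different samples contribute uncorrelated terms. In particular, $\|E\|_T^2=n\|\bar e\|_T^2$.

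Consider a level-$k$ update from $p$ to $t$, so that $t-p\le R_k$. By Assumption 2.2, the inequality $s^{2\nu}\le1+s^2$ and Cauchy–Schwarz, it adds to $\bar e$ a term with variance at most
$$\frac{\omega_k^2}{nb_t}\Big(1+\frac1{R_k\epsilon^2}\sum_{p\le j<t}u_j^2\Big)\le\frac1{400m\,q_t}\Big(\epsilon^2+\frac1{R_k}\sum_{p\le j<t}u_j^2\Big).$$

Trace $v^t$ back to the last multiple of $S_0$. At level $k$, this chain contains:

- at most one update with $q=1$ at a time not divisible by $R_k$, which lies within the aligned block of length $R_k$ containing $t$;
- at most $S_{k-1}/R_k$ updates at multiples of $R_k$, which span disjoint parts of the aligned block of length $S_{k-1}$ containing $t$.

Each of these two groups contributes at most $1/(400m)$ times the sum of $\epsilon^2$ and the mean of $u_j^2$ over its block. The batch at the start of the chain contributes at most $\epsilon^2/200$. All block lengths divide $T$, so averaging over $t$ gives
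$$\|\bar e\|_T^2\le(\epsilon^2+u^2)/100.\tag{10}$$

We now count the samples per agent. Rounding up the batch sizes costs at most $T$. By (5), the remaining costs per iteration are, up to constants:

- $AR^{2\nu}/(nS_0)\le CA\Lambda/n$ for the batches at multiples of $S_0$;
- $mAR_k^{2\nu}/(nS_k)\le CmA\Lambda/n$ for level-$k$ updates at times not divisible by $R_k$;
- $mAR_k^{2\nu-2}S_{k-1}/n\le CmA\Lambda/n$ for level-$k$ updates at multiples of $R_k$.

Summing over $k$ gives the sample bound in part (a).

### B.2 Tracking and Descent

A gossip step preserves the row average. Let $o=(\mathbb E\|X_o\|^2)^{1/2}$ and $e=(\mathbb E\|X-\widehat X\|^2)^{1/2}$. Since $\|\mathbf W-\mathbf I\|_{\rm op}\le2$, one step gives
$$o^+\le(1-\gamma\rho)o+2\gamma e,\qquad e^+\le(1-\delta/2+2\gamma)e+2\gamma o.$$
With $\gamma=\delta\rho/40$, the quantity $o+\rho e/4$ contracts by the factor $1-\delta\rho^2/80$. Hence Mix multiplies $o+e$ by at most $\tau$.

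Adding an increment to $X$ raises $o+e$ by at most twice its root mean square norm. Both gossip sequences start from $o+e=0$, so summing a geometric series gives
$$\|\Theta_o^t\|_T\le\|\Theta_o^{t+1}\|_T\le4\tau\eta\|G\|_T,\qquad\|G_o\|_T\le4\tau\|V^t-V^{t-1}\|_T.$$
Also, $\|V^t-V^{t-1}\|_T\le\eta Lu+2\|E\|_T+\bar G^{1/2}$. By (10) and the choice of $\tau$, it follows that $\|G_o\|_T\le0.05(\epsilon+u)$.

The averages satisfy $\bar g^t=\bar v^t$ and $\bar\theta^{t+1}=\bar\theta^t-\eta\bar g^t$. Put $h=\|\bar g\|_T$. Then $u\le h+8\tau\|G\|_T$ and $\|G\|_T\le h+0.05(\epsilon+u)$. Solving these inequalities gives
$$u\le1.1h+0.01\epsilon,\qquad L\sqrt n\,\|\Theta_o\|_T\le0.022h+0.002\epsilon.\tag{11}$$

For $\eta\le1/(2L)$, smoothness implies
$$f(\bar\theta^{t+1})\le f(\bar\theta^t)-\frac\eta2\|\nabla f(\bar\theta^t)\|^2-\frac\eta4\|\bar g^t\|^2+\frac\eta2\|\bar g^t-\nabla f(\bar\theta^t)\|^2.$$
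Sum over $t$, and use $T\ge20\Delta/(\eta\epsilon^2)$ together with (10) and (11):
$$\|\nabla f(\bar\theta)\|_T^2+\frac{h^2}2\le0.1\epsilon^2+\big(\|\bar e\|_T+L\|\Theta_o\|_T\big)^2\le0.125\epsilon^2+0.04h^2.\tag{12}$$
Thus $\|\nabla f(\bar\theta)\|_T\le0.36\epsilon$ and $h\le0.53\epsilon$. For every agent $i$,
$$\|\nabla f(\theta_i)\|_T\le0.36\epsilon+L\sqrt n\,\|\Theta_o\|_T\le\epsilon.$$
This proves part (a). ∎

### B.3 Recursion (3)

Choose
$$\beta=\frac{b\epsilon^2}{800\sigma^2},\qquad\eta=\min\Big\{\frac1{2L},\ \frac1\epsilon\Big(\frac{b\epsilon^2}{600\sigma H}\Big)^{1/\nu}\Big\},\qquad T=\Big\lceil\max\Big\{\frac{20\Delta}{\eta\epsilon^2},\frac{600\sigma^2}{b\epsilon^2}\Big\}\Big\rceil,$$
and use an initial batch of size $bT$. The error of (3) satisfies
$$\mathbb E\|\bar e^{t+1}\|^2\le(1-\beta)\mathbb E\|\bar e^t\|^2+\frac{2\beta^2\sigma^2}b+\frac{2H^2(\eta\epsilon)^{2\nu}}b\Big(1+\frac{u_t^2}{\epsilon^2}\Big).$$
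Summing over $t$ gives
$$\|\bar e\|_T^2\le\frac{\sigma^2}{b\beta T^2}+\frac{2\beta\sigma^2}b+\frac{2H^2(\eta\epsilon)^{2\nu}}{b\beta}\Big(1+\frac{u^2}{\epsilon^2}\Big)\le\frac{\epsilon^2+u^2}{100}.$$
This is (10). Averaging is exact, so $\Theta_o=0$ and $u=h$, and (12) gives the claimed accuracy.

Finally, $AR^\nu=\sigma H(\epsilon/L)^\nu/\epsilon^2$ and $\sigma^2/\epsilon^2=AR^{2\nu}\le MAR^\nu$. Hence the total of at most $2bT$ samples is bounded by $CMb\max\{1,AR^\nu/b\}^{1/\nu}$. This proves part (b). ∎
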